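# A SHORT PROOF OF THE NECESSARY CONDITIONS FOR THE DISCRETE CLASSICAL OPTIMAL CONTROL PROBLEM OF A SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the main theorem of Chryssoverghi and Al-Hawasy: the Kuhn–Tucker–Lagrange conditions and the blockwise minimum principle for a state-constrained semilinear parabolic control problem, discretized by finite elements and the θ-method. Their growth and differentiability assumptions are kept, the control set is convex, and their requirement of a small time step is made explicit as $\theta L\Delta t<1$, where $L$ is the Lipschitz constant of the nonlinearity in the state. First, the scheme is written in summed form for its intermediate values. Second, the state and the control are varied independently, and an elementary minimization produces a unit vector. Finally, the multipliers and the adjoint state are read off from this vector. No stability estimate, derivative of the control-to-state map or quoted multiplier theorem is used.

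**Introduction:** Discretizations of state-constrained semilinear parabolic control problems have been studied for relaxed and for classical controls ([2], [3]). Chryssoverghi and Al-Hawasy [1] treated the θ-method with blockwise constant classical controls. Their main result, Theorem 4.1 of [1], gives necessary conditions for discrete optimality. They prepare it with seven lemmas on stability, continuity and differentiability, and then apply a general multiplier theorem from [4].

The shortest alternative known to us is to apply McShane's penalty argument [5] to the finite-dimensional problem. See [6] for closed set constraints, and [7], [8] for recent short proofs of multiplier rules without a set constraint. McShane's argument restricts the problem to a ball, shows that cluster points of the penalized minimizers are feasible, identifies them with the optimum, removes the ball, and normalizes the approximate multipliers. For the θ-scheme it yields weighted averages of the adjoint state, from which the adjoint state must still be recovered.

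In the proof below, convergence of the minimizers is a single inequality, no ball is needed, and the approximate multipliers have length one from the start. Because the scheme is written in summed form, the adjoint equation is exactly a partial derivative of the Lagrangian. The convex control set need not be closed.

The ingredients have earlier sources. Treating the state equation as a penalized constraint goes back to Balakrishnan [9] and Lions [10]. Measuring a slightly shifted cost together with the constraint residuals is the device of the proofs based on Ekeland's principle ([11], [12]). Hiriart-Urruty [13] observed that in finite dimensions an ordinary minimization can replace that principle, and the added quadratic term is as in [5]. Intermediate values are standard unknowns in Runge–Kutta discretizations of control problems [14]. What is offered here is the short proof obtained by combining these ideas.

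Sections 1 and 2 describe the problem, and Section 4 proves the main theorem. For completeness we also derive the existence theorem and the sufficient conditions of [1], under their additional hypotheses. Neither is used in the main proof.

**1. Description of the Continuous Classical Optimal Control Problem:** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $Q=\Omega\times(0,T)$ and $V=H_0^1(\Omega)$. Write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$. A control $u\in W\subset L^2(Q)$ and its state $y$ are related by

$$\langle y_t,v\rangle+a(t,y,v)=(f(x,t,y,u),v)\quad\forall v\in V,\qquad y(0)=y^0,$$

where $a(t,\cdot,\cdot)$ is a symmetric, bounded and coercive bilinear form on $V$. With

$$G_\ell(u)=\int_Q g_\ell(x,t,y,u)\,dx\,dt,\qquad \ell=0,1,2,$$

one minimizes $G_0$ over $W$ subject to $G_1=0$ and $G_2\le0$. All results below concern the discrete version of this problem.

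**2. Discretization and Solution of the Discrete State Equation:** As in [1], let $\Omega$ be a polyhedron, let $a$ be independent of $t$, and let $y^0\in V$. Fix a triangulation $\{S_i\}_{i=1}^M$, and let $V_n\subset V$ consist of the continuous piecewise affine functions. Fix $\theta\in[0,1]$ and $\Delta t=T/N$. Sums over $j$ run from $0$ to $N-1$.

A *discrete control* is $w=(w_0,\dots,w_{N-1})$, where $w_j$ has a constant value $w_{ij}$ on each $S_i$. Let $W^n$ be a set of discrete controls whose values lie in an open set $U'\subset\mathbb R$, possibly $U'=\mathbb R$.

Denote by $f_j$ and $g_{\ell j}$ the functions $f$ and $g_\ell$ at time $(j+\theta)\Delta t$. The argument $x$ is usually omitted. On $\Omega\times\mathbb R\times U'$ these functions are assumed measurable in $x$ and continuous in $(y,u)$, with

$$|f_j(y,u)|\le\eta(x)+c(|y|+|u|),\qquad |f_j(y,u)-f_j(y',u)|\le L|y-y'|,$$

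$$|g_{\ell j}(y,u)|\le\eta(x)^2+c(y^2+u^2),$$

for some $\eta\in L^2(\Omega)$. In [1] the step $\Delta t$ is assumed sufficiently small. We assume throughout that

$$\theta L\Delta t<1. \tag{1}$$

Let $y_0$ be the $V$-projection of $y^0$ onto $V_n$. The *discrete state equation* for $y_1,\dots,y_N\in V_n$ is

$$\frac1{\Delta t}(y_{j+1}-y_j,v)+a(y_{\theta j},v)=(f_j(y_{\theta j},w_j),v)\qquad\forall v\in V_n,\quad 0\le j<N, \tag{2}$$

where $y_{\theta j}=(1-\theta)y_j+\theta y_{j+1}$.

We take the intermediate values $y_{\theta j}$ as unknowns. For an arbitrary $Y=(Y_0,\dots,Y_{N-1})\in V_n^N$ and a control $w$, define $F_j=F_j(Y_j,w_j)\in V_n$ and the *residual* $R=(R_0,\dots,R_{N-1})$ by

$$(F_j,v)=(f_j(Y_j,w_j),v)-a(Y_j,v)\qquad\forall v\in V_n,$$

$$R_j(Y,w)=y_0+\Delta t\Big(\sum_{m<j}F_m+\theta F_j\Big)-Y_j. \tag{3}$$

**Theorem 2.1:** Under the above assumptions, (2) has exactly one solution for each $w\in W^n$. Its vector of intermediate values $Y^w=(y_{\theta j})_j$ is the only zero of $R(\cdot,w)$, and depends continuously on $w$.

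**Proof:** Equation (2) says that $y_{j+1}=y_j+\Delta tF_j(y_{\theta j},w_j)$. Summing shows that the intermediate values of a solution satisfy $R=0$. Conversely, if $R(Y,w)=0$, then $y_j=y_0+\Delta t\sum_{m<j}F_m$ has $y_{\theta j}=Y_j$ and solves (2). These two correspondences are mutually inverse.

Once $Y_0,\dots,Y_{j-1}$, and hence $y_j$, are known, the equation $R_j=0$ reads

$$(Y_j,v)+\theta\Delta t\,a(Y_j,v)=(y_j,v)+\theta\Delta t\,(f_j(Y_j,w_j),v)\qquad\forall v\in V_n.$$

Replace $Y_j$ on the right by $X\in V_n$, and let $\Lambda X$ solve the resulting positive definite linear system. Subtracting two such systems and testing with $\Lambda X-\Lambda X'$ gives

$$\|\Lambda X-\Lambda X'\|_0\le\theta L\Delta t\,\|X-X'\|_0.$$

So $\Lambda$ is a uniform contraction depending continuously on $(y_j,w_j)$. It has a unique fixed point, which also depends continuously on $(y_j,w_j)$. Induction on $j$ completes the proof. ∎

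The *discrete functionals* are

$$J_\ell(Y,w)=\Delta t\sum_j\int_\Omega g_{\ell j}(Y_j,w_j)\,dx,\qquad G^n_\ell(w)=J_\ell(Y^w,w).$$

We write $J=(J_0,J_1,J_2)$ and $G^n=(G_0^n,G_1^n,G_2^n)$. The set of *admissible controls* is

$$W_A^n=\{w\in W^n:\ G_1^n(w)\in E,\ \ G_2^n(w)\le\varepsilon_2\},$$

where $E=[-\varepsilon_1,\varepsilon_1]$ or $E=\{\eta_1\}$, for given numbers $\varepsilon_1,\varepsilon_2,\eta_1$. These are the two forms of the first constraint in [1]. A control is *optimal* if it minimizes $G_0^n$ over $W_A^n$.

**3. Existence of a Discrete Optimal Control:** This needs only the assumptions of Section 2 and compactness.

**Theorem 3.1:** Suppose that $W^n$ is closed and $W_A^n\neq\emptyset$. If $W^n$ is unbounded, suppose also that $G_0^n$ is coercive on it. Then an optimal control exists.

**Proof:** The map $G^n$ is continuous, by Theorem 2.1 and dominated convergence. For $\bar w\in W_A^n$, the set $\{w\in W_A^n:G_0^n(w)\le G_0^n(\bar w)\}$ is therefore nonempty, closed and bounded in $\mathbb R^{MN}$. Hence $G_0^n$ attains its minimum there. ∎

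**4. The Necessary Conditions for Discrete Optimality:** Assume in addition, as in [1], that the partial derivatives of $f_j$ and $g_{\ell j}$ in $y$ and $u$ exist, are measurable in $x$ and continuous in $(y,u)$, and satisfy

$$|\partial_yf_j|\le L,\qquad|\partial_uf_j|\le L',\qquad|\partial_yg_{\ell j}|+|\partial_ug_{\ell j}|\le\eta(x)+c(|y|+|u|).$$

Bounded sets of finite element functions and of discrete controls are uniformly bounded on $\Omega$. We may therefore differentiate under the integral sign, and $J$ and $R$ are $C^1$ functions of the independent variables $(Y,w)\in V_n^N\times(U')^{MN}$.

For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, the *Hamiltonian* at step $j$ is

$$H_j(y,z,u)=z\,f_j(y,u)+\sum_{\ell=0}^2\lambda_\ell\, g_{\ell j}(y,u).$$

Put $z_{1-\theta,j}=\theta z_j+(1-\theta)z_{j+1}$. For a control $u$ with state $y$, the *discrete adjoint equation* for $z_0,\dots,z_N\in V_n$ is

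$$(z_j-z_{j+1},v)+\Delta t\,a(v,z_{1-\theta,j})=\Delta t\,\big(\partial_yH_j(y_{\theta j},z_{1-\theta,j},u_j),v\big),\qquad z_N=0, \tag{4}$$

for all $v\in V_n$ and $0\le j<N$.

**Lemma 4.1:** Let $K$ be a convex subset of a finite-dimensional Euclidean space, and let $P$ be a $C^1$ map from an open set containing $K$ into another such space. Suppose that $\xi^*\in K$, that $P(\xi^*)=0$, and that for some unit vector $e$ none of the points $-e/k$, $k=1,2,\dots$, lies in $P(K)$. Then there is a unit vector $\mu$ such that

$$\mu\cdot P'(\xi^*)(\xi-\xi^*)\ge0\qquad\forall\xi\in K. \tag{5}$$

**Proof:** Let $\zeta_1,\zeta_2,\dots$ be a dense sequence in $K$. Let $\xi_k$ minimize

$$\Phi_k(\xi)=|P(\xi)+e/k|+|\xi-\xi^*|^2$$

over the compact set $\operatorname{conv}\{\xi^*,\zeta_1,\dots,\zeta_k\}\subset K$. Then

$$|\xi_k-\xi^*|^2\le\Phi_k(\xi_k)\le\Phi_k(\xi^*)=1/k.$$

The vector $P(\xi_k)+e/k$ is nonzero, so $\Phi_k$ is differentiable at $\xi_k$. Let $\mu_k$ be the unit vector in its direction. For $i\le k$, the derivative of $\Phi_k$ at $\xi_k$ towards $\zeta_i$ is nonnegative:

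$$\mu_k\cdot P'(\xi_k)(\zeta_i-\xi_k)+2(\xi_k-\xi^*)\cdot(\zeta_i-\xi_k)\ge0.$$

Let $k\to\infty$ along a subsequence on which $\mu_k\to\mu$. This gives (5) for every $\zeta_i$, and hence on $K$ by density. ∎

**Theorem 4.1 (Necessary Conditions for Optimality):** Under the assumptions of Section 2 and of this section, let $W^n$ be convex, and let $u\in W_A^n$ be optimal, with state $y$. Then there are multipliers with $\lambda_0\ge0$, $\lambda_2\ge0$ and $\sum_{\ell=0}^2|\lambda_\ell|=1$ such that (4) has a unique solution $z$, and

$$\Delta t\sum_j\big(\partial_uH_j(y_{\theta j},z_{1-\theta,j},u_j),\,w_j-u_j\big)\ge0\qquad\forall w\in W^n, \tag{6a}$$

$$\lambda_2\,[G_2^n(u)-\varepsilon_2]=0, \tag{6b}$$

$$\lambda_1\,[s_1-G_1^n(u)]\le0\qquad\forall s_1\in E. \tag{6c}$$

If $W^n=\{w: w_{ij}\in U\text{ for all }i,j\}$ with $U\subset\mathbb R$, then (6a) is equivalent to the *blockwise minimum principle*: for all $i$ and $j$,

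$$h_{ij}u_{ij}=\min_{b\in U}h_{ij}b,\qquad\text{where }h_{ij}=\int_{S_i}\partial_uH_j(y_{\theta j},z_{1-\theta,j},u_{ij})\,dx. \tag{7}$$

**Proof:** Put $C=(-\infty,G_0^n(u)]\times E\times(-\infty,\varepsilon_2]$ and

$$K=V_n^N\times W^n\times C,\qquad P(Y,w,s)=\big(J(Y,w)-s,\ R(Y,w)\big)\in\mathbb R^3\times V_n^N.$$

Each copy of $V_n$ carries the $L^2$ inner product. The map $P$ vanishes at $\xi^*=(Y^u,u,G^n(u))\in K$.

Let $e=((1,0,0),0)$. If $P(Y,w,s)=-e/k$ at a point of $K$, then $Y=Y^w$, the control $w$ is admissible, and $G_0^n(w)=s_0-1/k<G_0^n(u)$. This contradicts optimality. So Lemma 4.1 gives a unit vector $\mu=(\lambda,q)$ satisfying (5).

Define $z_j=q_j+\dots+q_{N-1}$ and $z_N=0$. Then $\mu\cdot P=\mathcal L(Y,w)-\lambda\cdot s$, where

$$\mathcal L=\lambda\cdot J+\sum_j(z_j-z_{j+1},R_j).$$

When (3) is inserted, the term $\Delta tF_j$ is paired with $\theta q_j+\sum_{m>j}q_m=z_{1-\theta,j}$. Hence

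$$\mathcal L(Y,w)=(z_0,y_0)+\sum_j\Big[\Delta t\int_\Omega H_j(Y_j,z_{1-\theta,j},w_j)\,dx-\Delta t\,a(Y_j,z_{1-\theta,j})-(z_j-z_{j+1},Y_j)\Big]. \tag{8}$$

Now vary each of the three variables in (5) separately.

- *The variable $Y$* is unrestricted, so the derivative of (8) in each $Y_j$ vanishes at $(Y^u,u)$. This is (4).
- *The variable $w$* gives $\partial_w\mathcal L(Y^u,u)(w-u)\ge0$ on $W^n$. This is (6a).
- *The variable $s$* gives $\lambda\cdot(s-G^n(u))\le0$ on $C$. Lowering $s_0$ or $s_2$ shows that $\lambda_0,\lambda_2\ge0$. Moving $s_2$ to $\varepsilon_2$ then gives (6b), and moving $s_1$ gives (6c).

Next, the homogeneous form of (4), in which $\lambda=0$, has only the zero solution. Indeed, if $z_{j+1}=0$, the choice $v=z_j$ gives

$$\|z_j\|_0^2+\theta\Delta t\,a(z_j,z_j)=\theta\Delta t\,(z_j\,\partial_yf_j,z_j)\le\theta L\Delta t\,\|z_j\|_0^2.$$

So $z_j=0$ by (1), and backward induction from $z_N=0$ applies. This proves uniqueness in (4). It also shows that $\lambda\ne0$, since otherwise $z=0$ and thus $\mu=0$. Dividing $(\lambda,z)$ by $\sum_\ell|\lambda_\ell|$ gives the stated normalization.

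Finally, the left side of (6a) equals $\Delta t\sum_{i,j}h_{ij}(w_{ij}-u_{ij})$. In the product case, changing $u$ on a single block gives (7), and summing (7) over the blocks gives (6a). ∎

**Remark:** Theorem 4.1 contains Theorem 4.1 of [1], for both forms of the first constraint and every $\theta\in[0,1]$. Conditions (6a), (6b) and (7) are (21a), (21b) and (22) there, and (6c) is an additional conclusion. By linearity, $z$ is the combination $\sum_\ell\lambda_\ell z_\ell$ of the three adjoint states used in [1].

Condition (1) served only to make (2) and (4) uniquely solvable. The proof is therefore valid for any time step at which they are, and the statement in [1] presupposes this.

**Theorem 4.2 (Sufficient Conditions for Optimality):** Under the assumptions of Section 2 and of this section, let $W^n$ be convex. Let $f_j$ and $g_{1j}$ be affine in $(y,u)$, and let $g_{0j}$ and $g_{2j}$ be convex in $(y,u)$. If $u\in W_A^n$ satisfies (4) and (6a)–(6c) with $\lambda_0>0$ and $\lambda_2\ge0$, then $u$ is optimal.

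**Proof:** Form $\mathcal L$ from the given $\lambda$ and $z$. By (8) it is convex on $V_n^N\times W^n$, so (4) and (6a) show that it is minimal at $(Y^u,u)$. For admissible $w$ it follows that

$$\lambda\cdot G^n(w)=\mathcal L(Y^w,w)\ge\mathcal L(Y^u,u)=\lambda\cdot G^n(u).$$

By (6b) and (6c), $\lambda_\ell G_\ell^n(w)\le\lambda_\ell G_\ell^n(u)$ for $\ell=1,2$. Since $\lambda_0>0$, we obtain $G_0^n(w)\ge G_0^n(u)$. ∎

For $E=\{\eta_1\}$, which is the case treated in the sufficiency proof of [1], condition (6c) holds automatically.
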